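# BOUNDED EXTRAGRADIENT RUNS AND SOLVABILITY OF GENERALIZED VARIATIONAL INEQUALITIES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a bounded run of the extragradient method of Fang and He proves that a variational inequality has a solution, with no monotonicity assumed. For unconstrained planar problems with a single-valued $L$-Lipschitz mapping, we find the exact condition. If $\mu,\sigma$ are the step and linesearch parameters and $\tau=1-\sigma\mu$, it is $\mu L\le(1-\tau^2)^{-1/2}$ for $\tau<1/\sqrt2$, and $\mu L\le2\tau$ otherwise. In this range one sufficiently close return of the iterates already certifies a solution. Beyond it there are periodic runs on problems without solutions. For Korpelevich's method on the same class, the exact condition is $\mu L\le1$. With smaller steps, the result for the Fang–He method extends to constrained planar problems and, under a selection rule, to Lipschitz multi-valued mappings. It fails, however small $\mu L$ is, for arbitrary selections in the plane and for smooth mappings in dimension three.

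**Key words:** *generalized variational inequality, extragradient method, existence of solutions, nonmonotone mapping, Poincaré–Bendixson theorem*

**Mathematics Subject Classification:** *47H04, 47H10, 49J40, 37E30*

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of $C$. The generalized variational inequality asks for $x^*\in C$ and $\xi\in F(x^*)$ with

$$\langle\xi,y-x^*\rangle\ge0\quad\forall\,y\in C.\tag{1.1}$$

Write $S$ for the set of such points $x^*$. An iterative method can serve as an existence test if it has the property

$$S=\emptyset\ \Longrightarrow\ \text{every run of the method is unbounded}.\tag{1.2}$$

Rockafellar [14] proved (1.2) for the proximal point method with a maximal monotone operator. Wang, Xiu and Zhang [15] obtained an extragradient existence test for pseudomonotone problems. Convergence theorems without monotonicity, such as those in [1, 4, 16], assume a Minty solution, so solvability is known in advance. Without such an assumption, extragradient methods can be attracted by cycles even in the plane [8]. Fang and He [5, Theorem 3.2] state (1.2) for their method and every continuous $F$. Their standing Minty-type condition is vacuous when $S=\emptyset$. Their proof, however, applies a convergence theorem to a truncated problem, which need not satisfy that condition unless $F$ is, for example, pseudomonotone. This leads to our question: *how much of (1.2) is true with no monotonicity at all?*

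Let $\mu,\sigma$ be the parameters of their method, recalled as Algorithm 2.1 below, and put

$$\tau=1-\sigma\mu\in(0,1),\qquad
\kappa(\tau)=\begin{cases}(1-\tau^2)^{-1/2},&\tau<1/\sqrt2,\\ 2\tau,&\tau\ge1/\sqrt2.\end{cases}$$

Our main result is that (1.2) holds for all single-valued $L$-Lipschitz mappings on $C=\mathbb R^2$ **if and only if** $\mu L\le\kappa(\tau)$. For Korpelevich's method [13] on the same class, the threshold is $\mu L=1$. For Algorithm 2.1 on any closed convex $C\subset\mathbb R^2$, we prove (1.2) when $F$ is single-valued and $\mu(1+L)\le1$. We also prove it for multi-valued $F$ when $\mu(1+\sqrt2L)\le1$ and the selected element minimizes the regularized gap. We do not claim that these last two bounds are exact. Two examples show that neither the selection rule nor the restriction to the plane can simply be dropped. In particular, [5, Theorem 3.2] is false as stated.

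The closest earlier results are topological. By Brouwer's translation theorem [3], an orientation-preserving homeomorphism of the plane with a bounded orbit has a fixed point. This covers $x\mapsto x-\mu F(x)$ for $\mu L<1$, a class studied further by Bonatti and Kolev [2]. It does not cover extragradient maps. A linesearch makes the map discontinuous, and Korpelevich's map can fold: already on the line its derivative can equal $1-\mu L-\mu^2L^2$. We use instead the classical fact that a nonsingular foliation of the plane has no closed transversal [7, 11]. The main work is to join consecutive iterates by transversal paths up to the exact threshold. Our three-dimensional example adapts the nested tori that Jones and Yorke [10] used for flows.

Throughout, $F$ is Lipschitz with constant $L>0$ in the Hausdorff metric, and $\Pi_K$ denotes the projection onto a closed convex set $K$. We identify $\mathbb R^2$ with $\mathbb C$ and reserve $i$ for the imaginary unit.

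Section 2 contains the algorithm and the geometric lemmas. Section 3 proves the main results. Section 4 treats a two-stepsize framework that includes Korpelevich's method, and Section 5 gives the two examples.

## 2 Algorithms

Put $r_\mu(x,\xi)=x-\Pi_C(x-\mu\xi)$. A pair $x\in C$, $\xi\in F(x)$ solves (1.1) exactly when this residual vanishes.

**Algorithm 2.1** ([5, Algorithm 2.2]). Fix $x_0\in C$, $\sigma>0$, $0<\mu<\min\{1,1/\sigma\}$ and $\gamma\in(0,1)$. For $j=0,1,\dots$, put $x=x_j$ and proceed as follows.

*Step 1.* Stop if $x\in S$. Otherwise pick $\xi=\xi_j\in F(x)$ and put $r=r_\mu(x,\xi)$.

*Step 2.* Find the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ for which $z=x-\eta r$ and $y=\Pi_{F(z)}(\xi)$ satisfy

$$\langle\xi-y,r\rangle\le\sigma\|r\|^2.\tag{2.1}$$

*Step 3.* Put $z_j=z$ and $x_{j+1}=x^+$, where

$$\nu=\mu\xi-r,\quad d=y-\eta\nu,\quad \alpha=\frac{\eta\langle r,y-\nu\rangle}{\|d\|^2},\quad x^+=\Pi_C(x-\alpha d).\tag{2.2}$$

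**Remark 2.2.** If $C=\mathbb R^n$, then $\nu=0$ and (2.1) reads $\langle y,\xi\rangle\ge\tau\|\xi\|^2$. The point $x^+$ is the orthogonal projection of $z$ onto the line $x+\mathbb Ry$. This is the hyperplane projection step of Iusem and Svaiter [9].

The Lipschitz condition gives $\|y-\xi\|\le L\eta\|r\|$ in Step 2, so $\eta\ge\eta_*:=\min\{1,\gamma\sigma/L\}$. Call $(x,\xi,\eta,y)$ an *admissible step* if (2.1) holds and

$$x\in C,\quad\xi\in F(x),\quad r\ne0,\quad\eta\in[\eta_*,1],\quad y\in F(z),\quad\|y-\xi\|\le L\eta\|r\|.$$

Every step of the algorithm is admissible.

**Lemma 2.3.** *Let $n=2$. For an admissible step, $x^+$ is well defined and lies in the closed disc with diameter $[x,z]$. The vector $e=x-x^+$ is a nonzero nonnegative combination of $r$ and $d$.*

*Proof.* The projection inequality gives $\langle\nu,r\rangle\ge0$. By (2.1),

$$\langle r,d\rangle\ge\langle r,y-\nu\rangle\ge(\mu^{-1}-\sigma)\|r\|^2+(\mu^{-1}-1)\langle\nu,r\rangle>0.$$

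Thus $d\ne0$, $\alpha>0$, and $\tilde e=\alpha d$ satisfies $\|\tilde e\|^2\le\eta\langle r,\tilde e\rangle$. We have $e=\Pi_K(\tilde e)$, where $K=x-C\supset[0,r]$. Hence

$$\|e\|^2+\|e-\eta r\|^2\le\|\tilde e\|^2+\|\tilde e-\eta r\|^2\le\eta^2\|r\|^2,$$

which is the first assertion. Also $e\ne0$, because $r\in K$ and $\langle\tilde e,r\rangle>0$.

Choose coordinates with $r=1$ and $\operatorname{Im}\tilde e\ge0$. If $\tilde e$ is real, then $e=\tilde e$. Otherwise we use that $e$ lies in the disc with diameter $[f,\tilde e]$ for every $f\in[0,1]\subset K$. For $f=\operatorname{Re}\tilde e$, this disc lies in the closed upper half-plane. For $f=|\tilde e|^2/\operatorname{Re}\tilde e$, it is tangent to $\mathbb R\tilde e$ and lies on the same side as $1$. So $e$ belongs to the cone spanned by $1$ and $\tilde e$. □

We will use the following compactness property. If $S=\emptyset$, any sequence of admissible steps whose initial points converge has a subsequence converging to an admissible step, and the points $x^+$ converge accordingly. Indeed, $F$ is locally bounded with closed graph, and the limiting residual is nonzero.

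Let $U:\mathbb R^2\to\mathbb R^2$. A piecewise $C^1$ path $q(t)$, defined on a nondegenerate compact interval, is *$U$-acute* if $\langle U(q(t)),q'(t)\rangle>0$ for all but finitely many $t$. We write $x\prec x'$ if such a path leads from $x$ to $x'$. This relation is transitive. The next lemma is a form of classical Poincaré–Bendixson theory.

**Lemma 2.4.** *Let $U$ be Lipschitz and have no zero.*

(i) *If $x\prec x'$, there are disjoint open sets $A\ni x$ and $B\ni x'$ such that no acute path leads from $B$ to $A$. In particular, no acute path is closed.*

(ii) *If $x_j\prec x_{j+1}$ for all $j$, then no subsequence of $(x_j,x_{j+1})$ converges to a pair $(x,x')$ with $x\prec x'$.*

*Proof.* Let $\Gamma$ be the trajectory of the field $iU$ through an interior point of an acute path from $x$ to $x'$. Every trajectory of a zero-free Lipschitz planar field is injective and tends to infinity in both time directions; see [7, Chapter VII] and [11]. By the Jordan curve theorem, $\mathbb R^2\setminus\Gamma$ has two components. The normal field $U$ points into the same component $B$ all along $\Gamma$. Call the other component $A$.

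Near a point of $\Gamma$, choose orthonormal coordinates with $U_2>0$. Then $\Gamma$ is a graph $q_2=h(q_1)$ with $h'=-U_1/U_2$ on it, and $B$ lies above it. Along an acute path, $f=q_2-h(q_1)$ satisfies

$$f'=\frac{\langle U(q),q'\rangle}{U_2(q)}+b(t)f$$

with $b$ bounded, because $U_1/U_2$ is locally Lipschitz. Therefore $f\exp(-\int b)$ is strictly increasing. So whenever an acute path meets $\Gamma$, it is in $A$ just before and in $B$ just after. It meets $\Gamma$ at most once, and (i) follows.

If a subsequence as in (ii) existed, we could find $l>j+1$ with $x_{j+1}\in B$ and $x_l\in A$. This contradicts (i). □

For a $1$-Lipschitz field $V$, put $D(a)=\{q:|q-a|\le|V(a)|\}$.

**Lemma 2.5.** *Let $V:\mathbb R^2\to\mathbb R^2$ be $1$-Lipschitz and have no zero.*

(i) *$\langle V(q),V(a)\rangle>0$ for all $q\in D(a)$.*

(ii) *The equation $\widehat V(q)=V(q+\frac12\widehat V(q))$ defines a zero-free $2$-Lipschitz field, and*

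$$\langle\widehat V(q),q-a+2V(a)\rangle\ge\tfrac34|\widehat V(q)|^2+|V(a)|^2-|q-a|^2.\tag{2.3}$$

*Thus a segment in $D(a)$ that moves straight away from the point $a-2V(a)$ is $\widehat V$-acute.*

*Proof.* Squaring $|V(q)-V(a)|\le|V(a)|$ gives $2\langle V(q),V(a)\rangle\ge|V(q)|^2>0$. In (ii), the contraction principle gives existence, uniqueness and the Lipschitz bound. Every value of $\widehat V$ is a value of $V$, so it is nonzero. Squaring $|\widehat V(q)-V(a)|\le|q-a+\frac12\widehat V(q)|$ gives (2.3). □

To *normalize at $x$* means to replace $V$ by $q\mapsto V(x+V(x)q)/V(x)$, and to reflect in the real axis if convenient. After this, $x=0$ and $V(0)=1$. Normalization preserves Lipschitz constants and acuteness, and it commutes with $V\mapsto\widehat V$.

**Lemma 2.6.** *Let $V$ be $1$-Lipschitz and zero-free, with $V(0)=1$. Let $q^*=se^{i\phi}$, where $0<s\le1$, $\phi\ge0$ and*

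$$\vartheta:=\phi+\tfrac12\arcsin s\le\pi/2.$$

*Then a $V$-acute path leads from $0$ to $q^*$, and its tangent directions have arguments in $[0,\vartheta]$.*

*Proof.* The curve $q(t)=e^{i(\vartheta-t/2)}\sin t$, $0\le t\le\arcsin s$, joins $0$ to $q^*$. Its tangent has argument

$$\omega(t)=\vartheta-t/2-\arctan(\tfrac12\tan t),$$

understood by continuity at $t=\pi/2$. This function is strictly decreasing with values in $[-\pi/2,\vartheta]$. So $\operatorname{Im}q$ first increases and then possibly decreases.

Let $t_0$ be the first time at which $\operatorname{Im}q=\operatorname{Im}q^*$. Since $\frac12\tan t>\tan(t/2)$, we have $0\le\omega(t)<\pi/2-t$ for $0<t\le t_0$. Hence

$$\langle V(q(t)),e^{i\omega(t)}\rangle\ge\cos\omega(t)-\sin t>0.$$

The points $q(t_0)$ and $q^*$ have equal imaginary parts and nonnegative real parts, and $|q(t_0)|\le|q^*|\le1$. If they differ, finish the path by moving horizontally to the right. This last piece is acute by Lemma 2.5(i). □

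The final lemma will produce periodic runs from a single step that leaves both discs on which the two evaluations exclude a zero.

**Lemma 2.7.** *Let $c>1$, and let $Z,P\in\mathbb C$ have positive real and imaginary parts, with*

$$|Z-1|\le1,\qquad c|P|>1,\qquad c|P-1|>|Z|.\tag{2.4}$$

*There is $\varepsilon\in(0,1)$ such that the following holds for all $\ell<1/\varepsilon$ sufficiently close to $1/\varepsilon$. Put*

$$E=[-\ell,0]\cup\{1\},\qquad w(s)=1+\varepsilon s\ \ (s\le0),\qquad w(1)=Z,$$

*and let $\Psi(q)=P+i(q+\ell)$, a rotation through a right angle. Then some $c$-Lipschitz field $W$ on $\mathbb R^2$ satisfies $\inf|W|>0$ and*

$$W(\Psi^m(s))=i^mw(s)\qquad(s\in E,\ m=0,1,2,3).\tag{2.5}$$

*Proof.* Choose $c'\in(1,c)$ for which (2.4) still holds. The moduli $|P+it|$ and $|P+it-1|$ increase with $t\ge0$ and grow linearly. So there is $\beta\in(0,1)$ such that, for all $t\ge0$,

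$$c'|P+it|>1+\beta(1+t),\qquad c'|P+it-1|>|Z|+\beta(1+t).\tag{2.6}$$

Take $\varepsilon=\beta/8$ and $0<1-\varepsilon\ell\le\beta/2$. Then $\ell\ge4/\beta$. Let $\Omega$ be the union of the open discs with centres $s\in E$ and radii $|w(s)|/c'$.

For $s\in E$ and $t=s+\ell$, we have $\Psi(s)=P+it$ and $|w(s)|\le\beta(1+t)$. For $s'\in[-\ell,0]$, we have $|P+it-s'|\ge|P+it|$ and $|w(s')|\le1$. Therefore (2.6) gives $\Omega\cap\Psi(\Omega)=\emptyset$. The points of $\Psi^2(E)$ have imaginary part greater than $\ell>4$, and all radii are less than $2$. Hence $\Omega\cap\Psi^2(\Omega)=\emptyset$ as well, and the four sets $\Psi^m(\Omega)$ are pairwise disjoint.

The function equal to $w$ on $E$ and to $0$ outside $\Omega$ is $c'$-Lipschitz. By Kirszbraun's theorem [12], it extends to the plane with the same constant. Project the values of this extension onto the closed right half-plane, and call the result $W_1$. Put

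$$W_0=\sum_{m=0}^3i^m\,W_1\circ\Psi^{-m}.$$

This field satisfies (2.5). It is $c'$-Lipschitz, since a segment joining two of the four sets passes through a point where all four terms vanish. On $\{W_0\ne0\}$ we can write $W_0=\rho e^{i\theta}$, with $\rho=|W_0|$, $\theta$ continuous and $|\theta|\le2\pi$.

It remains to remove the zeros. Let $\rho_*=\min_E|w|$. For $N>0$ put

$$\chi(\rho)=\Pi_{[0,1]}\Big(1+\frac1N\log\frac\rho{\rho_*}\Big),\qquad W=\max\{\rho,\rho_*e^{-N}\}\,e^{i\chi(\rho)\theta},$$

with $W=\rho_*e^{-N}$ where $W_0=0$. Then $W$ is constant where $\rho\le\rho_*e^{-N}$, and $W=W_0$ where $\rho\ge\rho_*$. In between, the map $(\rho,\theta)\mapsto(\rho,\chi(\rho)\theta)$ has differential

$$\begin{pmatrix}1&0\\ \theta/N&\chi\end{pmatrix}$$

in orthonormal polar frames. So $W$ is locally, hence globally, Lipschitz with constant $(1+2\pi/N)c'$. This is at most $c$ for large $N$. □

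## 3 Main Results

We first show that, up to the threshold, finitely many iterates can certify a solution.

**Theorem 3.1.** *Let $C=\mathbb R^2$, let $F$ be single-valued and $L$-Lipschitz, and suppose that $\mu L\le\kappa(\tau)$. There is $\delta>0$, depending only on $\sigma,\mu,\gamma,L$, such that Algorithm 2.1 has the following properties.*

(i) *If $\|x_l-x_j\|\le\delta\|F(x_j)\|$ for some $l>j$, then $F$ has a zero in the convex hull of $x_j,\dots,x_l,z_j,\dots,z_{l-1}$.*

(ii) *If $S=\emptyset$, then $\|x_j\|\to\infty$, and for every $N\ge1$,*

$$\sum_{j=0}^N\|F(x_j)\|^2\le16(L+\delta^{-1})^2\max_{j\le N}\|x_j-x_0\|^2.$$

*Proof.* Suppose first that $F$ has no zero. Put $V=-F/L$, and use the field

$$U=V\quad\text{if }\tau<1/\sqrt2,\qquad U=\widehat V\quad\text{if }\tau\ge1/\sqrt2.$$

We claim that $x\prec x^+$ for every admissible step.

Normalize at $x$. By Remark 2.2,

$$z=c:=\eta\mu L,\qquad V(c)=\rho e^{i\phi},\qquad \rho k\ge\tau,\qquad x^+=ck\,e^{i\phi},$$

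where $0\le\phi<\pi/2$ and $k=\cos\phi$. Here $c_0:=\eta_*\mu L\le c\le\kappa(\tau)<2$. Also $\rho\le1+c<3$, so $k\ge\tau/3$.

*Case 1: $\tau<1/\sqrt2$.* Then $c\le\kappa(\tau)<\sqrt2$. Put $s=\min\{1,ck\}$. We have

$$\phi+\tfrac12\arcsin s<\pi/2.\tag{3.1}$$

This is clear if $\phi<\pi/4$. Otherwise it follows from $ck<\sqrt2k\le\sin(\pi-2\phi)$. By Lemma 2.6, $0\prec se^{i\phi}$, which proves the claim when $ck\le1$.

Let $ck>1$. Since $c^2\le2$, the function $t\mapsto t^2(1+c^2-2ct)$ is nonincreasing for $t\ge1/c$. Therefore

$$k^2|e^{i\phi}-c|^2=k^2(1+c^2-2ck)\le1-c^{-2}\le\tau^2\le k^2\rho^2.$$

Thus $e^{i\phi}\in D(c)$. As $x^+$ is the point of $\mathbb Re^{i\phi}$ nearest to $c$, the whole segment from $e^{i\phi}$ to $x^+$ lies in $D(c)$. It has the direction of $V(c)$, so it is acute by Lemma 2.5(i).

*Case 2: $\tau\ge1/\sqrt2$.* Now $c\le2\tau\le2\rho k$. The segment from $c-2V(c)$ to $x^+$ contains the real point

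$$u=\frac{ck\,(c-2V(c))+2\rho\,x^+}{ck+2\rho}=\frac{c^2k}{ck+2\rho}.$$

Since $ck+2\rho\ge c(k+k^{-1})\ge2c$, we obtain

$$0<u\le\frac{ck}2\le1,\qquad 0<c-u=\frac{2c\rho}{ck+2\rho}\le\rho,\qquad |x^+-c|=c\sin\phi\le\rho\sin2\phi\le\rho.$$

The segment $[0,u]$ lies in $D(0)$ and moves away from $-2V(0)$. The segment $[u,x^+]$ lies in $D(c)$ and moves away from $c-2V(c)$. Both are acute by Lemma 2.5(ii), and the claim is proved.

Next we show that the initial point can be moved by a uniform amount. There are $\varepsilon,b_0\in(0,1]$, depending only on the parameters, such that an initial part of our path reaches distance $b_0$ from $0$ and satisfies

$$\langle U(0),q\rangle\ge\varepsilon|q|.$$

In Case 1 this follows from Lemma 2.6. Indeed, (3.1) holds uniformly on the compact set $c_0\le c\le\kappa(\tau)$, $\tau/3\le k\le1$, and $s\ge\min\{1,c_0\tau/3\}$. In Case 2 we have $u\ge c_0^2\tau/24$, and (2.3) with $q=a=0$ gives $\operatorname{Re}U(0)\ge1/2$.

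In both cases $U$ is $2$-Lipschitz and $|U(0)|\le2$. Put $b=\min\{b_0,\varepsilon/8\}$, and take $p$ on this initial part with $|p|=b$. If $|q_0|\le\varepsilon b/8$, then for $q\in[q_0,p]$,

$$\langle U(q),p-q_0\rangle\ge\varepsilon b-2|q_0|-4b^2>0.$$

Let $\delta=\varepsilon b/(8L)$. In the original coordinates we have shown that

$$\|q_0-x\|\le\delta\|F(x)\|\ \Longrightarrow\ q_0\prec x^+.\tag{3.2}$$

To prove (i), let $K$ be the stated convex hull and suppose that $F$ has no zero in $K$. Then $F\circ\Pi_K$ is $L$-Lipschitz and zero-free, and steps $j,\dots,l-1$ are admissible for it. By (3.2), $x_l\prec x_{j+1}$. Following the remaining steps back to $x_l$ produces a closed acute path, contrary to Lemma 2.4.

Now let $S=\emptyset$. By (i), $\|x_l-x_j\|>\delta\|F(x_j)\|$ for all $l>j$. A cluster point would therefore be a zero of $F$, so $\|x_j\|\to\infty$. With $\Lambda=L+\delta^{-1}$, we also have

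$$\max\{\|F(x_j)\|,\|F(x_l)\|\}\le\Lambda\|x_l-x_j\|\qquad(j\ne l).$$

Hence the open discs with centres $x_j$ and radii $\|F(x_j)\|/(2\Lambda)$, $0\le j\le N$, are disjoint. They lie in the disc about $x_0$ of radius $2\max_{j\le N}\|x_j-x_0\|$. Comparing areas completes the proof. □

The threshold is exact for every choice of the parameters.

**Theorem 3.2.** *If $\mu L>\kappa(\tau)$, there is a single-valued $L$-Lipschitz mapping $F$ on $C=\mathbb R^2$ with $\inf\|F\|>0$ for which Algorithm 2.1 has a periodic run. Every linesearch of this run accepts $\eta=1$.*

*Proof.* Put

$$\phi=\min\{\arcsin\tau,\pi/4\},\qquad Z=\tau(1+i\tan\phi),\qquad P=e^{i\phi}\cos\phi.$$

Then

$$|Z-1|^2\le(1-\tau)^2+\tau^2\le1,\qquad \kappa(\tau)|P|\ge1,\qquad\kappa(\tau)|P-1|=|Z|.$$

So Lemma 2.7 applies with $c=\mu L$. Choose $\ell$ so that $w(-\ell)=(1+\varepsilon)^{-J}$ for a large integer $J$. Put $F=-W/\mu$ and $x_0=-\ell$.

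Each of the first $J$ steps sends a point $s\in[-\ell,0)$ to $s+w(s)$ and multiplies $w$ by $1+\varepsilon$. These steps satisfy (2.1) with $\eta=1$, and they end at $x_J=0$. The next trial point is $1$. It is accepted because $\operatorname{Re}Z=\tau$, and Remark 2.2 gives $x_{J+1}=P=\Psi(x_0)$. By (2.5), the same steps are then repeated in each rotated copy of $E$. Hence $x_{4(J+1)}=\Psi^4(x_0)=x_0$. □

We now allow constraints and multi-valued mappings. For the latter we require in Step 1 that

$$\langle\zeta-\xi,r_\mu(x,\xi)\rangle\ge0\quad\forall\,\zeta\in F(x).\tag{3.3}$$

Such a choice always exists. The regularized gap [6]

$$\xi\mapsto\max_{p\in C}\Big\{\langle\xi,x-p\rangle-\frac{\|x-p\|^2}{2\mu}\Big\}$$

is convex with gradient $r_\mu(x,\xi)$, and (3.3) says that $\xi$ minimizes it over $F(x)$. The minimum is zero exactly when $x\in S$, so this minimization also performs the stopping test. For $C=\mathbb R^n$ it selects the element of least norm.

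**Theorem 3.3.** *Let $C\subset\mathbb R^2$ be nonempty, closed and convex, and let $F$ be $L$-Lipschitz with nonempty compact convex values. Suppose that either*

(a) *$F$ is single-valued and $\mu(1+L)\le1$, or*

(b) *every $\xi_j$ is chosen by (3.3) and $\mu(1+\sqrt2L)\le1$.*

*If $S=\emptyset$, then every run of Algorithm 2.1 satisfies $\|x_j\|\to\infty$.*

*Proof.* For an admissible step, put $e=x-x^+$ and $h=\mu(y-\xi)$. Then $\|h\|\le\mu L\|r\|$, and

$$\mu d=r+(1-\mu\eta)\nu+h=(1-\mu\eta)\mu y+\mu\eta(r+h).\tag{3.4}$$

(a) The field $V=-\mu F\circ\Pi_C$ is $1$-Lipschitz. It has no zero, since zeros of $F$ solve (1.1). By Lemma 2.4(ii) and the compactness property of admissible steps, it suffices to show that $x\prec x^+$ for each of them. Let $\omega$ be the angle between $e$ and $\xi$. We have $\|e\|\le\|r\|\le\|\mu\xi\|$, so by Lemma 2.6 we need only check that

$$\omega+\tfrac12\arcsin\frac{\|e\|}{\|\mu\xi\|}\le\frac\pi2.\tag{3.5}$$

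Choose coordinates with $r=1$ and $\phi=\arg d\in[0,\pi/2)$. By Lemma 2.3, $\psi=\arg e\in[0,\phi]$ and $|e|\le\cos\psi$.

If $\langle\nu,e\rangle\ge0$, then $\langle\mu\xi,e\rangle\ge|e|^2$. The arcsine in (3.5) is then at most $\pi/2-\omega$, and (3.5) follows.

Otherwise $\nu=\nu_1-im$ with $\nu_1\ge0$ and $m>0$. Taking the component of (3.4) perpendicular to $d$ gives

$$\sin\phi+(1-\mu\eta)(\nu_1\sin\phi+m\cos\phi)\le\mu L\le1-\mu.$$

Thus $\sin\phi+m\cos\phi\le1$, that is, $m\le\tan(\pi/4-\phi/2)$. Since $\mu\xi=1+\nu$,

$$\omega\le\psi+\arctan m\le\pi/4+\psi/2.$$

The arcsine in (3.5) is at most $\pi/2-\psi$, so (3.5) holds again.

(b) Put $c=\mu L\le(1-\mu)/\sqrt2$. Let $M(q)$ be the element of least norm in $\mu F(q)$. The mapping $M$ is continuous and has no zero on $C$. We claim that every admissible step satisfying (3.3) has

$$\langle M(q),x-x^+\rangle>0\quad\forall\,q\in[x,x^+].\tag{3.6}$$

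For such $q$, Lemma 2.3 gives $\|q-x\|\le\|r\|$ and $\|q-x\|+\|q-z\|\le\sqrt2\|r\|$. By (3.3), every element of $\mu F(x)$ has inner product at least $\|r\|^2$ with $r$. Therefore

$$\|M(q)\|\ge\frac{\langle M(q),r\rangle}{\|r\|}\ge\|r\|-c\|q-x\|>0.$$

Let $v=M(q)/\|M(q)\|$. Every element of $\mu F(q)$ has inner product at least $\|M(q)\|$ with $v$. Since $y\in F(z)$,

$$\langle v,\mu y\rangle\ge\|M(q)\|-c\|q-z\|\ge(1-\sqrt2c)\|r\|\ge\mu\|r\|.$$

The second identity in (3.4) now gives $\langle v,\mu d\rangle\ge\mu(1-\mu-c)\|r\|>0$. Both $r$ and $d$ have positive inner product with $v$, so Lemma 2.3 yields (3.6).

Suppose that the run has a cluster point. Then a subsequence of its steps converges to an admissible step from $\bar x$ to $\bar x^+$, which still satisfies (3.3). Inequality (3.6) for this step persists for all segments in $C$ with nearby endpoints. Choose $l>j+1$ with $x_l$ near $\bar x$ and $x_{j+1}$ near $\bar x^+$. Every directed side of the closed polygon $x_{j+1},\dots,x_l,x_{j+1}$ then satisfies (3.6).

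Let $K$ be the convex hull of this polygon. A sufficiently close Lipschitz approximation $\widetilde M$ of $M$ on $K$ has no zero there and preserves these strict inequalities. The polygon is then acute for $-\widetilde M\circ\Pi_K$, contrary to Lemma 2.4(i). □

**Remark 3.4.** In (a), the right-hand side $1$ cannot be replaced by any constant $a>1$. Indeed, take $\mu=a/(1+L)$ with $L$ so large that $\mu<1<\mu L$, and take $\sigma$ close to $1/\mu$. Then $\kappa(\tau)<\mu L$, and Theorem 3.2 applies. We have not determined the exact thresholds in (a) and (b) for fixed parameters.

## 4 Algorithmic Framework

The same approach applies when the stepsizes are prescribed. In this section $C=\mathbb R^n$ and $F$ is single-valued.

**Algorithm 4.1.** Fix $x_0\in\mathbb R^n$ and $0<\beta_*\le\mu$. For $j=0,1,\dots$, proceed as follows.

*Step 1.* Stop if $F(x_j)=0$. Otherwise choose any $\beta_j,\lambda_j$ with $\beta_*\le\beta_j\le\lambda_j\le\mu$.

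*Step 2.* Put $z_j=x_j-\lambda_jF(x_j)$ and $x_{j+1}=x_j-\beta_jF(z_j)$.

Korpelevich's method is the case $\beta_j=\lambda_j=\mu$.

**Theorem 4.2.** *Let $n=2$. If $F$ is $L$-Lipschitz, $\mu L\le1$ and $S=\emptyset$, then every run of Algorithm 4.1 satisfies $\|x_j\|\to\infty$. If $\mu L>1$, then Korpelevich's method has a periodic run for some $L$-Lipschitz $F$ with $\inf\|F\|>0$.*

*Proof.* Let $\mu L\le1$ and $S=\emptyset$. The stepsizes range over a compact set. By Lemma 2.4(ii), it is therefore enough to join the ends of each possible step by a $(-F)$-acute path.

For stepsizes $\beta\le\lambda$, normalize the $1$-Lipschitz field $V=-\lambda F$ at $x$. Then

$$z=1,\qquad Z:=V(1)=\rho e^{i\phi},\qquad x^+=\theta Z,\qquad\theta=\beta/\lambda\in(0,1].$$

Since $Z\ne0$ and $|Z-1|\le1$, we may take $0\le\phi<\pi/2$, and $\rho\le2k$ with $k=\cos\phi$.

Suppose that $\rho\le k$ or $\rho k\ge1/2$. Then the segment $[0,Z]$ is acute. For $t<k$ we have $\langle V(te^{i\phi}),e^{i\phi}\rangle\ge k-t>0$. For $k<t\le\rho$ we have $|te^{i\phi}-1|\le|Z-1|\le|Z|$, and Lemma 2.5(i) applies with $a=1$.

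In the remaining case $k^2<1/2$. Put $R=\rho/(2k)\le1$ and $b=\pi-2\phi\in(0,\pi/2)$, so that $Z=R(1-e^{-ib})$. Use the circular arc

$$q(a)=\theta R(1-e^{-ia}),\qquad0\le a\le b.$$

Fix $a\in(0,b)$, and put $q=q(a)$, $t=\operatorname{Re}q$ and $m=1-t+tZ$. Then

$$0<t\le\sin^2a,\qquad 1-|Z-1|^2=2R(1-R)(1-\cos b)\le2R(1-R).$$

Average the inequalities $|V(q)-1|^2\le|q|^2$ and $|V(q)-Z|^2\le|q-1|^2$ with weights $1-t$ and $t$. This gives

$$\begin{aligned}|V(q)-m|^2&\le|q-t|^2+t(1-t)(1-|Z-1|^2)\\&\le\big(R^2+2R(1-R)(1-t)\big)\sin^2a\\&\le(1-t+tR)^2\sin^2a.\end{aligned}$$

The unit tangent of the arc is $ie^{-ia}$, and

$$\langle m,ie^{-ia}\rangle=(1-t+tR)\sin a+tR\sin(b-a).$$

Hence $\langle V(q),ie^{-ia}\rangle\ge tR\sin(b-a)>0$. The arc is acute, which proves the first assertion.

For $c=\mu L>1$, apply Lemma 2.7 with $Z=P=e^{i\pi/3}$, and put $F=-W/\mu$. A Korpelevich step within $[-\ell,0]$ sends $s$ to $s+(1+\varepsilon)w(s)$ and multiplies $w$ by $1+\varepsilon+\varepsilon^2$. Choose $\ell$ with $w(-\ell)=(1+\varepsilon+\varepsilon^2)^{-J}$ for a large integer $J$, and start at $x_0=-\ell$. Then $x_J=0$ and $x_{J+1}=Z=\Psi(x_0)$. By (2.5), the run is periodic. □

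## 5 Examples

The following examples are exact. Both apply to every $L>0$ and every choice of the parameters of Algorithm 2.1.

**Example 1** (arbitrary selections in the plane). Let $C=\mathbb R^2$. Choose $0<h\le\min\{1,\mu L\}$ so small that $4-2h\ge\tau(4+h^2)$. For $q=(q_1,q_2)$, put $s=\Pi_{[0,1]}((q_1+1)/2)$ and

$$A(q)=(1-s)(2,h)+s(2-h,0),\qquad B(q)=(1-s)(h-2,0)+s(-2,h).$$

Let $F(q)=-\mu^{-1}[A(q),B(q)]$. Both endpoints are $h$-Lipschitz, so $F$ is $L$-Lipschitz. The segment $[A(q),B(q)]$ can meet the horizontal axis only at a nonzero endpoint. Hence $S=\emptyset$.

Start at $x_0=(-1,0)$ and select $-\mu\xi_0=(2,h)$. The first trial point is $(1,h)$, where the segment has endpoints $(2-h,0)$ and $(-2,h)$. Its point nearest to $(2,h)$ is $(2-h,0)$, because $\langle(h,h),(h-4,h)\rangle\le0$. The test (2.1) holds by the choice of $h$, and Remark 2.2 gives $x_1=(1,0)$. By symmetry, the selection $-\mu\xi_1=(-2,h)$ gives $x_2=x_0$. Thus Theorem 3.3(b) fails for arbitrary selections.

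**Example 2** (dimension at least three). We construct a smooth $L$-Lipschitz mapping on $C=\mathbb R^3$ with $\|F\|\equiv1$ for which *all* runs of Algorithms 2.1 and 4.1 are bounded, whatever their parameters.

Let $\Gamma$ be the horizontal circle of radius $5$ with centre $(5,0,0)$, and put $s(x)=\operatorname{dist}(x,\Gamma)$. Then $s(x)\le\|x\|\le s(x)+10$. On $\{0<s<5\}$, the gradient $\nabla s$ is a smooth unit field. So is the unit field $T$ tangent to the rotations about the axis of $\Gamma$. The field $T$ is orthogonal to both $\nabla s$ and $e_3=(0,0,1)$.

Choose smooth functions $a,b,c$ of one variable such that $a^2+b^2+c^2=1$, $ac=0$, $a=1$ on $[2,3]$, and $c=1$ outside $(1,4)$. Then

$$G=a(s)\nabla s+b(s)T+c(s)e_3$$

is a smooth unit field on $\mathbb R^3$, equal to $e_3$ unless $1<\|x\|<14$. Let $L_G$ be its Lipschitz constant, put $\rho_m=15^mL_G/L$, and define

$$F(x)=e_3+\sum_{m\ge0}\big(G(x/\rho_m)-e_3\big).$$

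The summands are supported in disjoint shells that tend to infinity. Hence $F$ is smooth and $L$-Lipschitz, $\|F\|\equiv1$, and $S=\emptyset$.

Each step of either algorithm has the form $x^+=x-\beta F(z)$, with $0<\beta\le\mu$ and $\|z-x\|\le\mu$. Consider the solid torus

$$K_m=\{x:s(x/\rho_m)\le5/2\}.$$

Take $m$ so large that $x_0\in K_m$, $\rho_m\ge4\mu$ and $\rho_m>2\mu L_G$, and let $x\in K_m$. If $s(x/\rho_m)\le9/4$, then $x^+\in K_m$ because the step has length at most $\rho_m/4$. Otherwise $F(q)=(\nabla s)(q/\rho_m)$ on the ball of radius $\mu$ about $x$. Any two values of $F$ on this ball differ by less than $1$, so their inner product is positive. Thus $s(\cdot/\rho_m)$ decreases along the step, and again $x^+\in K_m$. The whole run stays in the bounded set $K_m$.

For $n>3$, the mapping $(x,x')\mapsto(F(x),0)$ on $\mathbb R^3\times\mathbb R^{n-3}$ has the same properties.
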